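# SHARP RATES FOR THE DYKSTRA ALGORITHM WITH BREGMAN PROJECTIONS ONTO POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $C_1,\dots,C_m$ be polyhedra, each meeting an open box $S$, whose intersection meets $\overline S$, possibly only on the boundary. We study the cyclic Dykstra algorithm for Bregman functions that are sums of a convex $C^2$ function and of steep, locally strongly convex $C^2$ kernels $\phi_j(x_j)$. We bound the error by means of a rate function $\rho$ computed from the kernels, and show that the bound is sharp, up to constants, for every kernel on the half-line. Suppose further that the relevant $\phi_j''$ are asymptotically proportional and regularly varying of index $-p$, $1<p<2$, or that they are of entropy type ($p=1$) and the remaining Hessian is locally Lipschitz. Then either the iterates $x^k$ converge linearly to the solution $x^*$, or $(x^k-x^*)/\rho(k)$ tends to a nonzero vector, where $\rho(k)=k^{-1/p+o(1)}$. Which alternative occurs depends only on the polyhedra and the box.

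**Keywords**. Bregman projection, Dykstra's algorithm, polyhedra, rate of convergence, regular variation.

**2020 Mathematics Subject Classification**. 41A25, 65K05, 90C25.

## 1. INTRODUCTION

Dykstra's algorithm [11], [5] projects a point onto an intersection of convex sets by visiting the sets in turn and storing one correction vector for each. Censor and Reich [8] formulated it for Bregman projections. Their main result ([8], Theorem 3.1) establishes convergence when the sets are half-spaces, by identifying the algorithm with Bregman's method [6]. General convex sets were treated, under further hypotheses, by Bauschke and Lewis [3] and by Bregman, Censor and Reich [7]; see also Tseng [20].

The theorem of [8] gives no rate. It also allows the feasible set to miss the zone $S$ and touch only its boundary, and then no Lagrange multipliers exist if the function is steep. Most known rates concern the opposite situation. This applies to the linear rates of Iusem [14], Luo and Tseng [15] and, for orthogonal projections, Deutsch and Hundal [10], and to the quantitative analysis of Pinto and Pischke [18]. Peyré's $O(1/k)$ bound [17] assumes bounded dual iterates.

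The closest results for the boundary case concern Sinkhorn's algorithm, in which the function is the entropy and there are two special affine sets. Qu et al. [19] proved a lower bound of order $1/k$ for the marginal error. Wang [21], [22] obtained the upper bounds $O(k^{-1}\log k)$ and $O(1/k)$, and [9] contains an expansion for matrices with two diagonal blocks. For Bregman proximal methods, Azizian et al. [2] showed that rates depend on the boundary behavior of the kernel. It is natural to ask what governs the speed of the algorithm of [8] for other Bregman functions and for arbitrary polyhedra.

We answer this question for functions $f(x)=\psi(x)+\sum_j\phi_j(x_j)$, with $\psi$ convex and $C^2$ and with kernels $\phi_j$ as in Definition 2.1. No feasible point in $S$ is required. If the solution lies on the boundary and all kernels equal a kernel $\phi$ on $(0,\infty)$, the rate $\rho(k)$ is given by $\int_{\rho(k)}^{1}\phi''(t)\,dt/t=k$. We obtain:

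a bound on $D_f(x^*,x^k)$ in terms of $\rho$, with no regular variation assumed, which is sharp up to constants for every kernel on the half-line; (1.1)

under either of the regularity conditions (R1), (R2) of Section 4, a geometric criterion that is necessary and sufficient for linear convergence; (1.2)

and

under the same conditions, when the criterion fails, the existence of the nonzero limit of $(x^k-x^*)/\rho(k)$, together with a variational inequality that it solves. (1.3)

In particular, the order $1/k$ is not universal: under (R1) every exponent between $1/2$ and $1$ occurs. Our class of functions is smaller than that of [8], and we claim no novelty for convergence as such. The improvement lies in the conclusions (1.1)–(1.3). They are asymptotic, and we do not estimate the index from which they take effect.

Dual ascent combined with Hoffman's error bound is a classical technique [15], [20]. The separate treatment of coordinates that tend to the boundary appears in [22] and, for boosting, in [16]. Our variational inequality is related to the monotone operator description of cycles of projections [1]. The main new tools are two Lyapunov functions that compare the iterates with a moving point $x^*+\rho(k)\xi$.

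Section 2 describes the algorithm and the rate function. Section 3 proves (1.1), Section 4 proves (1.2) and (1.3), and Section 5 discusses special cases. The standard results that we use are stated in the Appendix.

## 2. THE ALGORITHMIC SCHEME AND ITS RATE FUNCTION

**Definition 2.1** *A kernel on an open interval $I$ is a function $\phi$, continuous on $\overline I$ and of class $C^2$ with $\phi''>0$ on $I$, such that $|\phi'|\to\infty$ and $\liminf\phi''>0$ at each finite endpoint, and $\int|t|\phi''(t)\,dt$ diverges at each infinite endpoint.*

Let $\phi_j$ be a kernel on $I_j$, let $S=I_1\times\dots\times I_n$, and let $\psi:\mathbf R^n\to\mathbf R$ be convex and $C^2$. Put

$$f(x)=\psi(x)+\sum_{j=1}^n\phi_j(x_j),\qquad D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$

For $a\in\overline{I_j}$ and $t\in I_j$ we have

$$D_{\phi_j}(a,t)=\int_a^t(s-a)\phi_j''(s)\,ds. \tag{2.1}$$

This tends to $0$ as $t\to a$, and to $\infty$ as $t$ tends to an endpoint other than $a$. Moreover, $D_f(z,x)\ge c\|z-x\|^2$ on bounded sets. Thus $f$ is a Bregman function with zone $S$. Throughout, $c$ and $M$ denote positive constants, independent of $k$, which may change from line to line.

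Let $C_1,\dots,C_m$ be polyhedra and $C=\bigcap_iC_i$. We assume that

$$C_i\cap S\ne\emptyset\quad(1\le i\le m),\qquad C\cap\overline S\neq\emptyset. \tag{2.2}$$

Given $r\in S$, let $x^*$ be the unique minimizer of $D_f(\cdot,r)$ over $C\cap\overline S$.

**Algorithm 2.1**

**Initialization:** *Set $x^0=r$ and $q^{0,i}=0$ for all $i$.*

**Iterative step:** *Set $x^{k,0}=x^{k-1}$. For $i=1,\dots,m$, compute*

$$x^{k,i}=\arg\min\{D_f(x,x^{k,i-1})-\langle q^{k-1,i},x\rangle\mid x\in C_i\cap\overline S\}, \tag{2.3}$$

$$q^{k,i}=q^{k-1,i}+\nabla f(x^{k,i-1})-\nabla f(x^{k,i}). \tag{2.4}$$

*Then set $x^k=x^{k,m}$.*

This is the algorithm of [8], with the gradients of its memory vectors stored as $q^{k,i}$, so that $\nabla f$ need not be inverted.

To see that it is well defined, note the following consequence of steepness. If $x,z\in\overline S$, $x_j$ is an endpoint of $I_j$ and $z_j\neq x_j$, then the derivative of $f$ at $x$ in the direction $z-x$ is $-\infty$. Inductively, $\langle q^{k-1,i},\cdot\rangle$ is bounded above on $C_i$, so (2.3) has a unique solution. It lies in $S$ by (2.2) and steepness. Hence $q^{k,i}$ is an outer normal to $C_i$ at $x^{k,i}$, which continues the induction. By (2.4),

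$$\nabla f(x^k)=\nabla f(r)-\sum_iq^{k,i}. \tag{2.5}$$

Let $Z$ be the set of indices $j$ for which $x_j$ equals a fixed endpoint of $I_j$ throughout $C\cap\overline S$, and let $J$ be its complement. Thus $Z=\emptyset$ exactly when $C\cap S\ne\emptyset$. By steepness, $x^*_j\in I_j$ for $j\in J$. After translating and reflecting coordinates, we assume that for $j\in Z$ the endpoint in question is the left one and equals $0$. We write $x_Z$ and $x_J$ for subvectors, and split

$$f=f_0+f_1,\qquad f_1(x)=\sum_{j\in Z}\phi_j(x_j),\qquad D_f=D_0+D_1 .$$

The function $f_0$ is $C^2$ near $x^*$, and $D_0(z,x)\ge c\|z_J-x_J\|^2$ on bounded sets. If $z_Z=0$, then $D_1(z,x)=\sum_{j\in Z}h_j(x_j)$, where $h_j(t)=\int_0^ts\phi_j''(s)\,ds<\infty$.

If $Z\ne\emptyset$, fix $t_0\in\bigcap_{j\in Z}I_j$ and define, on $(0,t_0]$,

$$\gamma(t)=\max_{j\in Z}\phi_j''(t),\qquad h(t)=\int_0^ts\gamma(s)\,ds,\qquad \Psi(t)=\int_t^{t_0}\frac{\gamma(s)}s\,ds .$$

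Steepness gives $\int_0^{t_0}\gamma=\infty$. The *rate function* $\rho=\Psi^{-1}$ therefore decreases to $0$ on $[0,\infty)$ and satisfies

$$\rho'=-\rho/\gamma(\rho),\qquad \sum_k\rho(k)=\infty. \tag{2.6}$$

**Definition 2.2** *The family $\{C_i\}$ is slow if some nonzero $y\in\mathbf R^Z_+$ is the $Z$-part of a point of $C_i$ for every $i$.*

This property involves only $S$ and the sets. It does not depend on $f$, on $r$, or on the order of the sets.

Let $T_i=\operatorname{cone}(C_i-x^*)$ and introduce the polyhedral cone

$$K=\{\xi=(\xi^1,\dots,\xi^m)\mid \xi^i\in T_i,\ \ \xi^1_Z=\dots=\xi^m_Z\ge0\}.$$

For $\xi\in K$ we write $y=y(\xi)$ for the common $Z$-part. Since $x^*_Z=0$, the family is slow exactly when $y(\xi)\ne0$ for some $\xi\in K$.

## 3. THE RATE OF CONVERGENCE FOR ARBITRARY KERNELS

Put $u^{k,i}=x^{k,i}-x^{k,i-1}$ and $\eta_k=\sum_i\|u^{k,i}\|$.

**Theorem 3.1** *Under the assumptions of Section 2, $x^{k,i}\to x^*$ for every $i$, and the following hold.*

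*(a) If $Z=\emptyset$, the convergence is linear.*

*(b) If $Z\neq\emptyset$, there is $c>0$ such that, for all large $k$,*

$$D_f(x^*,x^k)\le(n+1)\,h(\rho(ck)). \tag{3.1}$$

*(c) If the family is slow, then $\sum_k\eta_k=\infty$, so the convergence is not linear.*

**Proof.** Let $\sigma_i$ be the support function of $C_i$. At any stage of the algorithm, with current point $x$ and current corrections $q^i$, define

$$G(z)=D_f(z,x)+\sum_i\big(\sigma_i(q^i)-\langle q^i,z\rangle\big),\qquad z\in\overline S .$$

Since $\nabla f(x)=\nabla f(r)-\sum_iq^i$, the difference $G(z)-D_f(z,r)$ does not depend on $z$. Neither, then, does the decrease of $G$ in step $(k,i)$. Evaluating it at $z=x^{k,i}$ shows that it is at least $D_f(x^{k,i},x^{k,i-1})$.

Let $G_k$ denote $G$ after cycle $k$, and put $\delta_k=G_k(x^*)\ge D_f(x^*,x^k)$. We have $D_f(x^*,x^{k,i})\le\delta_{k-1}\le\delta_0$. By (2.1), the iterates are bounded and their $J$-coordinates stay in compact subsets of the intervals $I_j$. Hence

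$$\Delta_k:=\delta_{k-1}-\delta_k\ge\sum_iD_f(x^{k,i},x^{k,i-1})\ge c\eta_k^2, \tag{3.2}$$

and $\eta_k\to0$.

Let $F^{k,i}$ be the face of $C_i$ on which $\langle q^{k,i},\cdot\rangle$ is maximal. It contains $x^{k,i}$. There are finitely many tuples of faces, so for large $k$ only tuples that recur infinitely often appear. For such a tuple, $\overline S\cap\bigcap_iF^{k,i}$ contains a cluster point of $\{x^k\}$. By Lemma A.1 it contains a point $\hat x^k$ with $\|\hat x^k-x^k\|\le M\eta_k$. The optimality of $x^*$ gives

$$D_f(x^*,x^k)\le\delta_k\le G_k(\hat x^k)=D_f(\hat x^k,x^k).$$

Since $\hat x^k_Z=0$, we have $D_1(\hat x^k,x^k)=D_1(x^*,x^k)$ and $\|x^k_Z\|\le M\eta_k$. Therefore $D_0(x^*,x^k)\le D_0(\hat x^k,x^k)\le M\eta_k^2$. Thus, for large $k$,

$$\|x^k-x^*\|\le M\eta_k,\qquad \delta_k\le M\eta_k^2+D_1(x^*,x^k). \tag{3.3}$$

This proves convergence. If $Z=\emptyset$, then $\delta_k\le M\Delta_k$, which gives (a).

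Suppose $Z\ne\emptyset$. As $h(t)\ge ct^2$, (3.2) and (3.3) yield

$$\delta_{k-1}=\Delta_k+\delta_k\le(n+1)h(M\sqrt{\Delta_k}).$$

For large $k$ define $\tau_k>0$ by $\delta_k=(n+1)h(\tau_k)$. Then $\tau_{k-1}^2\le M\Delta_k$, and

$$\Psi(\tau_k)-\Psi(\tau_{k-1})=\int_{\tau_k}^{\tau_{k-1}}\frac{h'(t)}{t^2}\,dt\ge\frac{\Delta_k}{(n+1)\tau_{k-1}^2}\ge c .$$

Summation proves (b).

Before proving (c) we record some facts that will also be needed later. Every recurring face contains $x^*$. Put $\mathcal F^{k,i}=\operatorname{cone}(F^{k,i}-x^*)$ and $d^{k,i}=q^{k,i}-q^{k-1,i}$. For large $k$,

$$\delta_k=D_f(x^*,x^k),\qquad \langle q^{k,i},\cdot\rangle\le0\ \text{ on }T_i,\qquad \langle q^{k,i},\cdot\rangle=0\ \text{ on }\mathcal F^{k,i}. \tag{3.4}$$

Consequently,

$$\langle d^{k,i},\zeta\rangle\ge0\qquad\text{for }\zeta\in\mathcal F^{k,i}. \tag{3.5}$$

Also, by (2.4),

$$\langle d^{k,i},\zeta\rangle=\langle\nabla f_0(x^{k,i-1})-\nabla f_0(x^{k,i}),\zeta\rangle\qquad\text{whenever }\zeta_Z=0. \tag{3.6}$$

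For $\xi\in K$ set

$$R_k=-\sum_i\langle q^{k,i},\xi^i\rangle,\qquad \Lambda_k=\sum_i\langle q^{k,i},\xi^m-\xi^i\rangle. \tag{3.7}$$

By (3.4), $R_k\geq 0$ for large $k$. If $y(\xi)\ne0$, then (2.5) and steepness give

$$\Lambda_k=R_k+\langle\nabla f(r)-\nabla f(x^k),\xi^m\rangle\to\infty.$$

On the other hand, $|\Lambda_k-\Lambda_{k-1}|\le M\eta_k$ by (3.6). This proves (c). ∎

**Example 3.1** The bound (3.1) is sharp, up to constants, for every kernel $\phi$ on $(0,\infty)$. Take $f(x)=\phi(x_1)+\phi(x_2)$, $C_1=\{x_1+x_2=1\}$ and $C_2=\{x_1=1\}$, so that $x^*=(1,0)$. For $k\ge1$ we have $x^k=(1,t_k)$, and for large $k$,

$$\phi'(t_{k-1})-\phi'(t_k)=\phi'(1)-\phi'(1-t_k)\in(0,Mt_k].$$

Hence $\Psi(t_k)-\Psi(t_{k-1})\le M$. It follows that $D_f(x^*,x^k)=h(t_k)\ge h(\rho(Mk))$ for large $k$.

## 4. THE CASE OF REGULARLY VARYING KERNELS

In this section $Z\ne\emptyset$, and one of the following conditions holds as $t\downarrow0$.

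**(R1)** $\gamma$ is regularly varying of index $-p$, where $1<p<2$, and $\phi_j''(t)/\gamma(t)\to w_j>0$ for $j\in Z$.

**(R2)** $\phi_j''(t)=\kappa_j/t+O(1)$ with $\kappa_j>0$ for $j\in Z$, and $\nabla^2f_0$ is Lipschitz near $x^*$. Here we set $p=1$ and $w_j=\kappa_j/\max_l\kappa_l$.

Define

$$\Phi(y)=\frac1{2-p}\sum_{j\in Z}w_jy_j^{2-p}\quad(y\ge0),\qquad \langle a,a'\rangle_*=\langle\nabla^2f_0(x^*)a,a'\rangle .$$

The function $\Phi$ is concave, and the associated seminorm satisfies $\|a\|_*\ge c\|a_J\|$. For any $m$-tuple $\xi$ put $\xi^0=\xi^m$ and $v^i=\xi^i-\xi^{i-1}$, and let

$$b(\xi,\xi')=\sum_{i=1}^m\langle v^i,\xi'^i\rangle_* .$$

Since $\sum_iv^i=0$, this depends only on the differences $v$ and $v'$ of the two tuples. Telescoping gives $b(\xi,\xi)=\frac12\sum_i\|v^i\|_*^2$. The limit of the rescaled iterates will solve the following problem:

$$\text{find }\xi\in K\text{ such that }\quad b(\xi,\xi'-\xi)\ge\Phi(y(\xi'))-\Phi(y(\xi))\quad\text{for all }\xi'\in K. \tag{4.1}$$

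**Lemma 4.1** *Problem (4.1) has a solution. All solutions have the same $v$ and the same value $\Phi(y)$, and every element of $K$ with this $v$ and this value is a solution. We have $y\ne0$ if and only if the family is slow. If $p>1$, then $y$ is unique, and $y_j>0$ exactly when $y_j(\xi')>0$ for some $\xi'\in K$.*

**Proof.** Problem (4.1) involves only the image $K'$ of $K$ under $\xi\mapsto(v,y)$, which is a closed convex cone. If $v=0$, then $x^*+t\xi^m\in C\cap\overline S$ for small $t>0$, so $y=0$. By compactness, $\|y\|\le M\|v\|$ on $K'$. Since $v^i_Z=0$, it follows that $b(\xi,\xi)\ge c\|(v,y)\|^2$.

Lemma A.2 solves the problem restricted to the intersection of $K'$ with a closed ball about $0$. Testing with $\xi'=0$ gives

$$b(\xi,\xi)\le\Phi(y)\le M(1+\|y\|).$$

For a large radius the solution therefore lies inside the ball, and by concavity it solves (4.1).

Adding the inequalities for two solutions $\xi,\xi'$ gives $b(\xi-\xi',\xi-\xi')\le0$, so $v=v'$. By (4.1), $y$ maximizes $\Phi$ over $\{y'\mid(v,y')\in K'\}$. This gives the assertions on $\Phi(y)$ and, by strict concavity, the uniqueness of $y$ for $p>1$.

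If $y=0$, then $b(\xi,\xi)\le\Phi(y)$ forces $v=0$, and (4.1) gives $y(\xi')=0$ on $K$. So $y\neq0$ if the family is slow, and the converse is clear. Finally, if $p>1$ and $y_j=0<y_j(\xi')$, testing with $\xi+t\xi'$ gives $t\,b(\xi,\xi')\ge ct^{2-p}$. This is false for small $t$. ∎

Call $\xi\in K$ *minimal* if, among the elements of $K$ with the same $(v,y)$, it minimizes $\langle\nabla f_0(x^*)-\nabla f(r),\xi^m\rangle$ and has the least value of $\|\xi^m\|_*$ among these minimizers. Elements with the same $(v,y)$ differ by a common translation $\zeta$ with $\zeta_Z=0$. Hence there is at most one minimal element for each $(v,y)$.

**Theorem 4.1** *Let the assumptions of Section 2 hold with $Z\ne\emptyset$, and assume (R1) or (R2).*

*(a) If the family is not slow, Algorithm 2.1 converges linearly.*

*(b) If the family is slow, the limits*

$$\xi^i=\lim_{k\to\infty}\frac{x^{k,i}-x^*}{\rho(k)},\qquad i=1,\dots,m,$$

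*exist and are nonzero. They form a minimal solution of (4.1), which determines them uniquely when $p>1$. Moreover,*

$$D_f(x^*,x^k)\sim p\,\Phi(y)\,k\rho(k)^2 .$$

**Proof.** Write $\rho_k=\rho(k)$ and $z_k=\max_{0\le i\le m}\|x^{k,i}_Z\|$. All estimates below are for large $k$. Lemma A.3 and (2.6) give

$$\gamma(\rho_k)\sim pk,\qquad \rho(\tau)/\rho_k=1+O(1/k)\quad(|\tau-k|\le1), \tag{4.2}$$

$$\phi_j''(t)\ge c\gamma(s)\qquad(j\in Z,\ 0<t\le s\le t_0). \tag{4.3}$$

Lemma A.1 shows that the tuple $(x^{k,i}-x^*)_{i=1}^m$ lies within distance $M\sum_i\|u_Z^{k,i}\|$ of $K$.

If the family is not slow, it follows that $z_k\le M\sum_i\|u^{k,i}_Z\|$. By (3.2), (4.3) and Lemma A.3,

$$\Delta_k\ge c\gamma(z_k)z_k^2\ge ch(z_k)\ge cD_1(x^*,x^k).$$

With (3.3) we get $\delta_k\le M\Delta_k$, which proves (a). We prove (b) in five steps.

**Step I: $x^{k,i}-x^*=O(\rho_k)$.** For $j\in Z$ we have $h_j(x_j^{k,i})\le\delta_{k-1}$ and $h_j\sim w_jh$. Thus (3.1) and Lemma A.3 give $z_k=O(\rho_k)$.

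By Lemma A.1 there is $\zeta\in\mathcal F^{k,i}$ with $\zeta_Z=0$ and $\|x^{k,i}-x^*-\zeta\|\le Mz_k$. The three-point identity, (3.5) and (3.6) give

$$\begin{aligned}
D_0(x^*,x^{k,i})-D_0(x^*,x^{k,i-1})
&=-D_0(x^{k,i},x^{k,i-1})+\langle\nabla f_0(x^{k,i})-\nabla f_0(x^{k,i-1}),x^{k,i}-x^*\rangle\\
&\le-c\|u_J^{k,i}\|^2+M\|u^{k,i}\|z_k\\
&\le-c\|u^{k,i}\|^2+Mz_k^2 .
\end{aligned}$$

Hence $\theta_k=D_0(x^*,x^k)$ satisfies $\theta_k\le\theta_{k-1}-c\eta_k^2+M\rho_k^2$. Since $\theta_k\le M\eta_k^2$ by (3.3), we obtain

$$(1+c)\theta_k\le\theta_{k-1}+M\rho_k^2.$$

As $\rho_{k-1}/\rho_k\to1$, this implies $\theta_k=O(\rho_k^2)$. Then $\eta_k=O(\rho_k)$, and the claim follows from (3.3).

We may now use the bounded quantities

$$X^{k,i}=\frac{x^{k,i}-x^*}{\rho_k},\qquad U^{k,i}=\frac{u^{k,i}}{\rho_k},\qquad Y^k=X_Z^{k,m},\qquad \mu_k=\sum_i\|U_Z^{k,i}\| .$$

Let $X^k=(X^{k,1},\dots,X^{k,m})$, and choose $\hat X^k\in K$ with $\|\hat X^k-X^k\|\le M\mu_k$. The symbol $\beta_k$ will stand for any quantity that is $o(1)$ under (R1) and $O(1/k)$ under (R2).

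**Step II: if $X^k\to\xi\in K$ along a subsequence, then $\xi$ is minimal, and the numbers $R_k$ of (3.7) eventually vanish along that subsequence.** A cone $\mathcal F^{k,i}$ that recurs along the subsequence is closed and contains the corresponding $X^{k,i}$, so it contains $\xi^i$. By (3.4), $\langle q^{k,i},\xi^i\rangle=0$ eventually.

Now let $(\xi^i+\zeta)_i\in K$ with $\zeta_Z=0$. Along the subsequence, (3.4) and (2.5) give

$$0\ge\sum_i\langle q^{k,i},\xi^i+\zeta\rangle=-\langle\nabla f_0(x^*)-\nabla f(r),\zeta\rangle-\rho_k\big(\langle\xi^m,\zeta\rangle_*+o(1)\big).$$

Thus $\langle\nabla f_0(x^*)-\nabla f(r),\zeta\rangle\ge0$, and in case of equality $\langle\xi^m,\zeta\rangle_*\ge0$. This proves minimality.

**Step III: the first Lyapunov function.** Fix any solution $\xi$ of (4.1) and define the nonnegative numbers

$$E_k=\frac{D_f(x^*+\rho_k\xi^m,x^k)}{\rho_k}+R_k,\qquad \varepsilon_k^2=\sum_i\|U^{k,i}-v^i\|_*^2,$$

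$$s_k=b(\xi,\hat X^k-\xi)-\Phi(y(\hat X^k))+\Phi(y).$$

We claim that

$$E_k-E_{k-1}\le-\rho_k\big(\tfrac12\varepsilon_k^2+ck\mu_k^2+s_k\big)+\rho_k\beta_k. \tag{4.4}$$

For small $\zeta$ with $\zeta_Z\ge0$, put

$$\Omega(\zeta)=D_0(x^*,x^*+\zeta)+\sum_{j\in Z}h_j(\zeta_j),$$

so that $\delta_k=\Omega(x^k-x^*)$. Uniformly for bounded $\zeta$ with $\zeta_Z\ge0$,

$$\frac{\Omega(\epsilon\zeta)}{\epsilon^2\gamma(\epsilon)}\to\Phi(\zeta_Z)\qquad(\epsilon\downarrow0). \tag{4.5}$$

Under (R1) this follows from Lemma A.3. Under (R2) we have $h_j(t)=\kappa_jt+O(t^2)$, so (4.5) holds with error $O(\epsilon)$.

By (2.5), $E_k=\delta_k/\rho_k+\Lambda_k+\chi(\rho_k)$, where

$$\chi(\epsilon)=\frac{D_f(x^*+\epsilon\xi^m,r)-D_f(x^*,r)}{\epsilon},\qquad \chi'(\epsilon)=\frac{\Omega(\epsilon\xi^m)}{\epsilon^2}.$$

Therefore

$$E_k-E_{k-1}=-\frac{\Delta_k}{\rho_{k-1}}+(\Lambda_k-\Lambda_{k-1})+\int_{\rho_k}^{\rho_{k-1}}\frac{\delta_k-\Omega(\epsilon\xi^m)}{\epsilon^2}\,d\epsilon. \tag{4.6}$$

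We estimate the three terms in turn. By (3.2), Taylor's formula for $f_0$, (4.2) and (4.3),

$$\frac{\Delta_k}{\rho_{k-1}}\ge\rho_k\Big(\tfrac12\sum_i\|U^{k,i}\|_*^2+ck\mu_k^2+\beta_k\Big).$$

Next, (3.6) and summation by parts, using $\sum_iv^i=0$, give

$$\begin{aligned}
\frac{\Lambda_k-\Lambda_{k-1}}{\rho_k}
&=-\sum_i\langle\xi^m-\xi^i,U^{k,i}\rangle_*+\beta_k\\
&=-\sum_i\langle v^i,X^{k,i-1}\rangle_*+\beta_k\\
&=\sum_i\langle v^i,U^{k,i}\rangle_*-b(\xi,X^k)+\beta_k .
\end{aligned}$$

Finally, substitute $\epsilon=\rho(\tau)$, $k-1\le\tau\le k$, in the integral. By (2.6), (4.2) and (4.5), it equals $\rho_k(\Phi(Y^k)-\Phi(y)+\beta_k)$.

Inserting these estimates in (4.6) and completing the square, we find

$$\frac{E_k-E_{k-1}}{\rho_k}\le-\tfrac12\varepsilon_k^2-ck\mu_k^2-\big[b(\xi,X^k-\xi)-\Phi(Y^k)+\Phi(y)\big]+\beta_k .$$

The bracket differs from $s_k$ by at most $M(\mu_k+\mu_k^{2-p})$. By Young's inequality, this is at most $\frac c2k\mu_k^2+O(k^{-(2-p)/p})$. The last term is of type $\beta_k$, so (4.4) is proved.

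**Step IV: convergence of the $Z$-coordinates.** Since $E_k\ge0$, $\beta_k\to0$ and $\sum\rho_k=\infty$, (4.4) provides a subsequence along which $\varepsilon_k,\mu_k,s_k\to0$. We may assume that $X^k\to\xi'$ along it, and then $\xi'\in K$.

Along this subsequence $U^{k,i}\to v^i$, and in particular $X^{k,m}-X^{k,0}\to0$. Hence $\xi'$ has the same differences $v$ as $\xi$. From $s_k\to0$ we get $\Phi(y(\xi'))=\Phi(y)$. By Lemma 4.1, $\xi'$ solves (4.1), and by Step II it is minimal. From now on we take $\xi=\xi'$ in Step III. We claim that

$$E_k=o(k\rho_k). \tag{4.7}$$

**Case (R1).** By Lemma A.3, $\sum_{l\le k}\rho_l=O(k\rho_k)$. This sum diverges, so summing (4.4) gives (4.7).

**Case (R2).** Here $\sum\rho_k|\beta_k|<\infty$, so $E_k$ converges. Along our subsequence $R_k=0$ eventually, and by (2.1),

$$E_k=\sum_{j\in Z}\kappa_j\int_{y_j}^{Y_j^k}\frac{t-y_j}{t}\,dt+O(\rho_k)\to0 .$$

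Thus $E_k\to0$. Since $k\rho_k$ has a positive limit, (4.7) holds.

By (4.2) and (4.3), $E_k\ge ck\rho_k\|Y^k-y\|^2+R_k$. By (4.4), $ck\rho_k\mu_k^2\le E_{k-1}+\rho_k\beta_k$. Hence (4.7) implies, for the whole sequence,

$$Y^k\to y,\qquad \mu_k\to0,\qquad R_k=o(k\rho_k). \tag{4.8}$$

**Step V: convergence of the remaining coordinates.** The second Lyapunov function is

$$V_k=\tfrac12\|X^{k,m}-\xi^m\|_*^2+R_k/\rho_k\ge0 .$$

By (4.2) and (4.8), $X^{k,0}=X^{k-1,m}+o(1)$ and $R_{k-1}(\rho_k^{-1}-\rho_{k-1}^{-1})=o(1)$. Expanding the squares along the cycle gives

$$V_k-V_{k-1}=-\tfrac12\varepsilon_k^2-b(\xi,X^k-\xi)+\sum_i\Big[\langle U^{k,i},X^{k,i}-\xi^i\rangle_*-\frac{\langle d^{k,i},\xi^i\rangle}{\rho_k}\Big]+o(1).$$

By (4.1), tested with $\hat X^k$, and (4.8), we have $b(\xi,X^k-\xi)\ge-o(1)$.

To bound the brackets, note that $X_Z^{k,i}\to y$. The projection onto $\mathbf R^Z$ of a recurring cone $\mathcal F^{k,i}$ is closed, so it contains $y$. Lemma A.1 then gives $\zeta^{k,i}\in\mathcal F^{k,i}$ with $\zeta_Z^{k,i}=y$ and $\zeta^{k,i}-X^{k,i}\to0$. Applying (3.6) to $\zeta^{k,i}-\xi^i$, we see that the $i$-th bracket equals

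$$-\langle d^{k,i},\zeta^{k,i}\rangle/\rho_k+o(1).$$

By (3.5), this is at most $o(1)$. Thus

$$V_k\le V_{k-1}-\tfrac12\varepsilon_k^2+o(1). \tag{4.9}$$

Suppose that $\varepsilon_k\to0$ along some subsequence. By (4.8), every cluster point of $X^k$ along it belongs to $K$ and has the same $(v,y)$ as $\xi$. Such a point is minimal by Step II, so it equals $\xi$. Hence, along this subsequence, $X^k\to\xi$, $R_k=0$ eventually, and $V_k\to0$.

It follows that for each $\nu>0$ there is $\alpha>0$ such that, for large $k$, $V_k\ge\nu$ implies $\varepsilon_k\ge\alpha$. By (4.9), every large $k$ satisfies

$$V_k<\nu\qquad\text{or}\qquad V_k\le V_{k-1}-\alpha^2/4 .$$

Since $V_k\ge0$, the first alternative eventually occurs, and it then persists. So $V_k\to0$. Now (4.9) gives $\varepsilon_k\to0$, and the preceding paragraph gives $X^k\to\xi$.

Each $\xi^i$ is nonzero because $y\neq0$, by Lemma 4.1. The formula for $D_f(x^*,x^k)$ follows from (4.5) and (4.2). ∎

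## 5. SPECIAL CASES

Consider the half-spaces $C_i=\{x\mid\langle a^{(i)},x\rangle\le\alpha_i\}$ of [8], with $S$ the positive orthant and all $\alpha_i\ne0$. A constraint that is active at $x^*$ then has $a_J^{(i)}\neq0$. So every $T_i$ projects onto $\mathbf R^Z$, and the family is slow whenever $Z\ne\emptyset$. This gives the following refinement of Theorem 3.1 of [8] for our class of functions.

**Corollary 5.1** *For these half-spaces, under the assumptions of Section 2, Algorithm 2.1 converges linearly if and only if $C\cap S\ne\emptyset$. If $C\cap S=\emptyset$ and (R1) or (R2) holds, then $\|x^k-x^*\|/\rho(k)$ has a finite positive limit. Under (R1), every coordinate $x_j^k$ that tends to zero is asymptotic to a positive multiple of $\rho(k)$.*

For a slow family and $f(x)=\sum_j\phi(x_j)$, Theorem 4.1 gives the following exact orders.

| Kernel $\phi(t)$ | $p$ | $\Vert x^k-x^*\Vert$ | $D_f(x^*,x^k)$ |
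|---|---|---|---|
| $t\log t-t$ | $1$ | $k^{-1}$ | $k^{-1}$ |
| $t\log t+(1-t)\log(1-t)$ | $1$ | $k^{-1}$ | $k^{-1}$ |
| $(\alpha t-t^\alpha)/(1-\alpha)$, $0<\alpha<1$ | $2-\alpha$ | $k^{-1/(2-\alpha)}$ | $k^{-\alpha/(2-\alpha)}$ |
| $-\sqrt{1-t^2}$ | $3/2$ | $k^{-2/3}$ | $k^{-1/3}$ |

For $m=2$, problem (4.1) is the optimality condition for minimizing $\frac12\|\xi^1-\xi^2\|_*^2-\Phi(y)$ over $K$. In Example 3.1, under (R1) or (R2), this gives $t_k\sim\phi''(1)^{-1/p}\rho(k)$.

Under the hypotheses of Theorem 4.1 the leading error term can be removed by extrapolation. Since $\rho(k)/\rho(2k)\to2^{1/p}$,

$$x^{2k}+\frac{x^{2k}-x^k}{2^{1/p}-1}=x^*+o(\rho(k)).$$

Finally, zones other than boxes are covered by a change of variables. Let

$$f(x)=\psi(x)+\sum_{j=1}^N\phi_j(\ell_j(x)),$$

where $\ell:\mathbf R^n\to\mathbf R^N$ is affine and injective. Extend $\psi$ to $\mathbf R^N$ by composing it with an affine left inverse of $\ell$. By induction in (2.3)–(2.4), the points $\ell(x^{k,i})$ are the iterates for the polyhedra $\ell(C_i)$ and the initial point $\ell(r)$. The transpose of the linear part of $\ell$ maps the new corrections to the old ones. Both theorems therefore apply to $f$ whenever their hypotheses hold for these lifted data.

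## APPENDIX: ERROR BOUNDS, EQUILIBRIA AND REGULAR VARIATION

**Lemma A.1** (Hoffman [13]) *If the polyhedra $P_1,\dots,P_s$ have a common point, there is $M$ such that*

$$\operatorname{dist}\Big(x,\bigcap_lP_l\Big)\le M\sum_l\operatorname{dist}(x,P_l)\qquad\text{for all }x.$$

Each application above involves only finitely many families of polyhedra, so one constant serves for all large $k$.

**Lemma A.2** (Fan [12]) *Let $B$ be a nonempty compact convex subset of a Euclidean space. Let $\Theta:B\times B\to\mathbf R$ be continuous, concave in its second argument, and zero on the diagonal. Then some $z\in B$ satisfies $\Theta(z,z')\le0$ for all $z'\in B$.*

In Lemma 4.1 we take $\Theta=\Phi(y')-\Phi(y)-b(\xi,\xi'-\xi)$.

A positive continuous function $\gamma$ is *regularly varying* at $0$ of index $-p$ if $\gamma(\lambda t)/\gamma(t)\to\lambda^{-p}$ as $t\downarrow0$, for every $\lambda>0$. The next lemma collects Karamata's theorem and the theorems on uniform convergence, monotone equivalents and inverses ([4], Section 1.5).

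**Lemma A.3** *Let $\gamma$ be regularly varying at $0$ of index $-p$, where $1\le p<2$, and define $h,\Psi,\rho$ as in Section 2. Then, as $t\downarrow0$,*

$$\Psi(t)\sim\frac{\gamma(t)}p,\qquad h(t)\sim\frac{t^2\gamma(t)}{2-p},\qquad \inf_{0<s\le t}\gamma(s)\sim\gamma(t),$$

*and $h(\lambda t)/h(t)\to\lambda^{2-p}$ uniformly for $\lambda$ in bounded subsets of $[0,\infty)$. Furthermore, $\rho(\lambda k)/\rho(k)\to\lambda^{-1/p}$ as $k\to\infty$, for every $\lambda>0$. If $p>1$, then $\sum_{l\le k}\rho(l)\sim\frac p{p-1}k\rho(k)$.*
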